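# Reading the Generalization Error from the Curvature of Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

The minima of an overparameterized network form a curved set in parameter space. Experiments with symmetry teleportation suggest that its more curved parts generalize better. We ask whether the curvature determines the error itself, and show that it does for two-layer linear networks on matrix inputs and for two-layer networks with quadratic activation, with Gaussian data and a low-rank teacher. After the largest radii of curvature are discarded, the mean squared radius at a balanced minimum equals $(1+o(1))$ times the nuclear-norm error divided by width and dimension. This holds at all balanced minima simultaneously, at every level of label noise. At all other minima the same quantity bounds the error from above. We also show that the orbit curvature used in earlier experiments is the reciprocal of a weight norm, and so measures the size of the teacher and the error together.

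## 1 Introduction

A network with more parameters than samples typically fits its training data on a whole manifold. Points of this manifold share a training loss but can differ greatly in test error. Most attempts to tell them apart use sharpness, the rate at which the loss grows away from the manifold.

Zhao, Gower, Walters and Yu (2024) proposed to look at how the manifold itself bends. They defined a curvature $\psi$ by averaging over curves generated by parameter symmetries. They observed that teleporting toward larger $\psi$ lowers the validation loss, and left the reason open.

We ask a stronger question: **can the error of a network be read from the shape of the set of minima at its parameters?** A positive answer requires a two-sided estimate that is valid at poor minima as well as good ones and does not involve the size of the teacher. Our contributions are:

- such an estimate, with asymptotically exact constant, in two standard models (Theorem 3.1);
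- a proof that the curvature spectrum in these models is reciprocal to the Hessian spectrum (Proposition 3.2);
- the limit on how far function-preserving teleportation can increase curvature (Corollary 3.3);
- an asymptotic formula for $\psi$ in wide linear and LeakyReLU layers (Theorem 4.1).

## 2 Related Work

**Parameter space symmetry.** Teleportation moves parameters without changing the loss (Zhao et al., 2022), and Mishkin et al. (2025) analyze its effect on convergence. Dinh et al. (2017) use symmetries to make minima arbitrarily sharp. The curvature of minima and its use as a teleportation objective are due to Zhao et al. (2024).

**Geometry of minima.** For generic labels, the zero-loss set is a smooth manifold (Cooper, 2021). Luo et al. (2023) describe its perfectly generalizing branches in two-layer networks. Pouplin et al. (2023) study the curvature of the graph of the loss, which is a different object from the zero-loss set.

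**Sharpness and generalization.** The closest work is Ding et al. (2022). In both of our models, they prove that a minimum of least Hessian trace recovers a rank-$r$ teacher from $O(rd)$ noiseless samples. Gatmiry et al. (2023), Wen et al. (2023) and Vardhan et al. (2026) study flattest minima in other architectures. Oymak et al. (2019) derive upper bounds from the low-rank structure of the Jacobian. These guarantees bound the error from above. To our knowledge, no earlier result determines the error of every interpolating predictor from the local geometry of the training loss. In exchange, we restrict the width and sample size more than Ding et al. do.

**Low-rank recovery.** Matrices annihilated by random measurements have spread-out singular values (Recht et al., 2010; Candès and Plan, 2011). We use this known principle in Lemma A.1(d), with the standard symmetrization proof (see Tropp, 2015).

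## 3 Theoretical Guarantees for Generalization

In this section we define the radii of curvature of the minimum and relate them to the error, to sharpness, and to teleportation. Proofs are in Appendices A and B.

### 3.1 Radii of curvature

Let $\mathcal L(w)=\frac12\sum_{a=1}^n(f(w,x_a)-y_a)^2$. By a *minimum* we mean a point of $\mathcal M=\{w:\mathcal L(w)=0\}$. Let $J$ be the matrix with rows $\nabla_wf(w,x_a)$, and let $\Pi$ be the orthogonal projection onto $\ker J$. For $\lambda\in\mathbb R^n$, put $H_\lambda=\sum_a\lambda_a\nabla_w^2f(w,x_a)$.

Where $J$ has rank $n$, the set $\mathcal M$ is a manifold with tangent space $\ker J$ and normal vectors $J^\top\lambda$. Differentiating the constraints twice along a curve $\gamma$ in $\mathcal M$ gives
$$\langle J^\top\lambda,\gamma''\rangle=-\gamma'^\top H_\lambda\gamma'.$$
The shape operator in the normal direction $J^\top\lambda$ is therefore $-\Pi H_\lambda\Pi/\|J^\top\lambda\|$. We take the reciprocal of its Frobenius norm as the radius of curvature in that direction.

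Define symmetric $n\times n$ matrices $K$ and $S$ by
$$K=JJ^\top,\qquad \lambda^\top S\lambda=\|\Pi H_\lambda\Pi\|_F^2 .$$
The *squared radii of curvature* $\rho_1\ge\dots\ge\rho_n$ are the eigenvalues of $S^{-1/2}KS^{-1/2}$. Equivalently, the numbers $\rho_j^{-1/2}$ are the singular values of the second fundamental form. Unlike the Hessian, they depend only on the set $\mathcal M$ near $w$, and not on the loss used to define it.

In our setting $S$ will be positive definite at every minimum. We use the same formula where $J$ loses rank, and then some radii are zero. Our metric discards the $s$ largest radii:
$$R_s(w)=\frac1n\sum_{j>s}\rho_j(w).$$
Small $R_s$ means that the minimum is strongly curved in most normal directions.

### 3.2 Curvature and error

Let $w=(U,V)$ with $U\in\mathbb R^{d\times h}$ and $V\in\mathbb R^{h\times d}$, and let $f(w,x)=\langle UV,A(x)\rangle$. This network has the $GL_h$ symmetry $(U,V)\mapsto(Ug^{-1},gV)$. We consider two models.

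- **(Lin)** The input $x\in\mathbb R^{d\times d}$ is standard Gaussian and $A(x)=x$. Put $\Theta(w)=UV$.
- **(Quad)** The input $x\in\mathbb R^d$ is standard Gaussian and $A(x)=xx^\top$. Let $\Theta(w)$ be the symmetric part of $UV$.

In (Quad), $f=\sum_j(u_j^\top x)(v_j^\top x)$, where $u_j$ and $v_j$ are the columns of $U$ and $V^\top$. In the orthogonal coordinates $(u_j\pm v_j)/\sqrt2$, this is a network of $2h$ neurons with activation $z^2$ and output weights $\pm\frac12$.

The inputs are independent. With $A_a=A(x_a)$, the labels are $y_a=\langle\Theta^*,A_a\rangle+e_a$. The teacher $\Theta^*$ has rank at most $r$, where $r\ge1$, and is symmetric in (Quad). The noises $e_a\sim N(0,\nu^2)$ are independent of each other and of the inputs, and $\nu\ge0$ is arbitrary. We measure generalization by
$$\mathrm{Err}(w)=\|\Theta(w)-\Theta^*\|_*,\qquad \mathrm{Risk}(w)=\mathbb E_x\langle\Theta(w)-\Theta^*,A(x)\rangle^2,$$
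where $\|\cdot\|_*$ is the nuclear norm. In (Lin), Err is the largest prediction error over inputs of operator norm at most one.

Call $w$ *balanced* if $U^\top U=VV^\top$ and $UV=\Theta(w)$. A singular value decomposition gives a balanced parameter for every function the network computes. In (Quad) this uses $h\ge d$, which the hypotheses below imply.

Set $(\ell,\omega)=(1,\ n/(hd))$ in (Lin) and $(\ell,\omega)=(\log n,\ d/h)$ in (Quad).

**Theorem 3.1 (Curvature measures the error).** *For every $\eta\in(0,1)$ there is $C_\eta\geq1$ with the following property. Suppose that $2rd\le s<n$ and*
$$\varepsilon:=C_\eta\left[\Big(\frac{s\ell}{n}\Big)^{1/4}+\frac{\sqrt n\,\ell^{3/2}}{d}+\omega\right]\le\frac12 .$$
*Then, with probability at least $1-\eta$,*
$$\mathrm{Err}(w)\le(1+\varepsilon)\,hd\,R_s(w)\qquad\text{for every minimum }w,$$
$$\mathrm{Err}(w)\ge(1-\varepsilon)\,hd\,R_s(w)\qquad\text{for every balanced minimum }w.$$
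*Moreover, every minimum satisfies $\mathrm{Err}^2/d\le\mathrm{Risk}\le C_\eta(d/n)\,\mathrm{Err}^2$.*

In (Lin), the theorem applies from $n\ge Crd$ samples, which is the order of the teacher's dimension. One can make $\varepsilon\to0$ whenever $rd\ll n\ll\min(d^2,hd)$. In (Quad), the corresponding range is $rd\log d\ll n\ll d^2/\log^3d$ with $h\gg d$.

The estimate involves neither the noise level nor the size of the teacher. The rank need not be known either, since any $s$ with $2rd\le s\ll n/\ell$ works. In (Lin), when $n$ is a small constant times $d^2$, curvature also determines the mean squared error at balanced minima up to a constant factor.

Discarding radii is necessary. In noiseless (Lin), a balanced factorization of a rank-$r$ teacher has zero error, but $K$ has rank $r(2d-r)$ there almost surely. Hence $R_s>0$ for every $s<r(2d-r)$.

All remaining statements about these two models hold on the event of Theorem 3.1.

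### 3.3 Curvature and sharpness

At a minimum, $\nabla^2\mathcal L=J^\top J$. Let $\mu_1\ge\dots\ge\mu_n$ be its $n$ largest eigenvalues, which are the eigenvalues of $K$. Put $\mu_{n+1}=0$.

**Proposition 3.2.** *At every minimum and for every $j\le n$,*
$$(1-\varepsilon)\,\mu_{j+1}\le 2hd^2\rho_j\le(1+\varepsilon)\,\mu_j .$$
*In (Lin), $\mu_{j+1}$ can be replaced by $\mu_j$.*

Thus a flat loss and a strongly curved minimum go together. At balanced minima, the proof of Theorem 3.1 also gives
$$\sum_{j>s}\mu_j=(1\pm\varepsilon)\,2nd\,\mathrm{Err}(w).$$
This gives a meaning to the familiar split of the Hessian spectrum into outliers and bulk (Sagun et al., 2017): the total mass of the bulk measures the error.

### 3.4 What teleportation can change

**Corollary 3.3.** *Let $w$ be a minimum, and let $R_s^{\min}$ be the infimum of $R_s$ over all parameters that compute the same function. Then*
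$$(1-\varepsilon)\,hd\,R_s^{\min}\le\mathrm{Err}(w)\le(1+\varepsilon)\,hd\,R_s^{\min}.$$
*If $\mathrm{Err}(w)>0$, the corresponding supremum is infinite. If $w$ minimizes $R_s$ over $\mathcal M$, then $\mathrm{Err}(w)\le\frac{1+\varepsilon}{1-\varepsilon}\inf_{\mathcal M}\mathrm{Err}$.*

A symmetry can therefore make a good predictor look bad, as in Dinh et al. (2017), but it cannot make a bad predictor look good.

## 4 Curvature Along Symmetry Orbits

We now turn to the metric of Zhao et al. (2024). Consider two consecutive layers $U\sigma(VX)$ of a network, with hidden width $h$ and an invertible input matrix $X$. Let $\sigma(z)=\max(z,\alpha z)$ with $0<\alpha\le1$. If $\alpha<1$, assume that $VX$ has no zero entry. Their curves are
$$\gamma_M(t)=\big(Ue^{-tM},\ \sigma^{-1}(e^{tM}\sigma(VX))X^{-1}\big).$$
Let $\kappa_M$ be the curvature of $\gamma_M$ at $t=0$. They average $\kappa_M$ over random $M$. We take $M\in\mathbb R^{h\times h}$ standard Gaussian and write $\psi=\mathbb E\kappa_M$.

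Let $D_i$ be the diagonal matrix with entries $1/\sigma'((VX)_{ij})$, and put
$$B_i=\sigma(VX)D_iX^{-1},\qquad N^2=\|U\|_F^2+\frac1h\sum_{i=1}^h\|B_i\|_F^2,\qquad \chi=\frac{\|U\|_{op}^2+\max_i\|B_i\|_{op}^2}{N^2}.$$
Since $I\preceq D_i\preceq I/\alpha$, we have $\chi\le(\mathrm{cond}(X)/\alpha)^2$. For linear layers, $B_i=V$, so $N=\|w\|$ and $\chi\le1$.

**Theorem 4.1 (Orbit curvature is an inverse norm).** *If $N>0$ and $h\ge20\chi$, then $\mathbb E\,|N\kappa_M-1|\le C\sqrt{\chi/h}$ for an absolute constant $C$.*

In wide layers, increasing $\psi$ thus amounts to decreasing a weight norm, and one random curve suffices to estimate $\psi$.

**Corollary 4.2.** *In (Lin) and (Quad), with the linear action, every nonzero minimum satisfies*
$$\psi^2\operatorname{tr}\nabla^2\mathcal L=(1\pm\varepsilon)\,nd,\qquad \|\Theta^*\|_*+\mathrm{Err}\le\frac{1+\varepsilon}{2\psi^2}.$$
*If it is balanced, then also $\|\Theta^*\|_*+\mathrm{Err}\ge(1-\varepsilon)/(2\psi^2)$.*

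This agrees with the signs reported by Zhao et al. (2024), where validation loss rises with sharpness and falls with curvature. It also shows the limitation of both $\psi$ and the Hessian trace: they cannot distinguish a large teacher from a large error. The metric $R_s$ can. The proofs are in Appendix C.

## 5 Discussion

In two standard models, the local shape of the set of minima determines the nuclear-norm error at every balanced minimum, up to a factor tending to one. This is a statement about the landscape rather than a computational shortcut, since the small singular values of $\Theta(w)$ carry the same information.

Theorem 4.1 covers LeakyReLU layers of deep networks, but the link to the error is proved only for (Lin) and (Quad). In other architectures $H_\lambda$ depends on the weights, so curvature and sharpness need not be reciprocal. Whether an analogue of Theorem 3.1 holds there remains open.

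# Appendix

Appendix A collects the properties of the data that we need. Given these, the proofs for Section 3 in Appendix B are deterministic. Appendix C proves the results of Section 4.

## A Properties of the Data

Put
$$\theta=(s\ell/n)^{1/4},\qquad \delta=\theta+\sqrt n\,\ell^{3/2}/d+\omega,\qquad k=\lceil\theta^2n/d\rceil .$$
Constants $C,c>0$ depend only on $\eta$ and may change between lines. We choose $C_\eta$ last, so we may assume that $\delta$ is as small as needed. Then
$$d\ell\le\theta^4n,\qquad n\le\delta^2d^2,\qquad h\ge n/d,\qquad r\le k\le2\theta^2n/d\le d.$$

Write $\sigma_i(\cdot)$ for singular values in decreasing order, padded with zeros, and $\Lambda=\sum_a\lambda_aA_a$. For $P\succeq0$, define symmetric matrices by
$$\lambda^\top G\lambda=\|\Lambda\|_F^2,\qquad \lambda^\top K_P\lambda=\langle\Lambda,P\Lambda\rangle,\qquad \lambda^\top K'_P\lambda=\langle\Lambda,\Lambda P\rangle .$$
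Both $K_P$ and $K'_P$ are linear and monotone in $P$, and have rank at most $d\cdot\operatorname{rank}P$.

We use two results from Vershynin (2012).

**(F1)** (Corollary 5.35.) For $q\le p$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.

**(F2)** (Theorem 5.62.) Let $q_1,\dots,q_n$ be independent unit vectors in $\mathbb R^D$, with $D\ge n$ and $\mathbb Eq_aq_a^\top=I/D$. Their Gram matrix $\Gamma$ satisfies
$$\mathbb E\|\Gamma-I\|_{op}\le C\Big(\log n\cdot\mathbb E\max_a\sum_{b\ne a}\langle q_a,q_b\rangle^2\Big)^{1/2}.$$

**Lemma A.1.** *With probability at least $1-\eta$, all of the following hold.*

*(a) $(1-C\delta)d^2I\preceq G\preceq(1+C\delta)d^2I+zz^\top$ for some $z\in\mathbb R^n$, with $z=0$ in (Lin).*

*(b) For every $P\succeq0$, $\operatorname{tr}K_P=(1\pm C\delta)\,nd\operatorname{tr}P$. The same holds for $K'_P$.*

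*(c) If $P\succeq0$ and $\|P\|_{op}\le\operatorname{tr}P/k$, the $s+1$ largest eigenvalues of $K_P$ sum to at most $C\delta\,nd\operatorname{tr}P$. The same holds for $K'_P$.*

*(d) Every minimum satisfies $\|\Theta-\Theta^*\|_F\le\mathrm{Risk}^{1/2}\le C\sqrt{d/n}\;\mathrm{Err}$.*

*(e) In (Lin), $\sum_{i\le m}\sigma_i(\Lambda)^2\le C(n+md)\|\lambda\|^2$ for all $\lambda$ and both $m\in\{k,\lceil n/(2h)\rceil\}$.*

*Proof.* We intersect a bounded number of events, and convert expectation bounds into such events by Markov's inequality. Since $A_a^\top$ has the law of $A_a$, it suffices to treat $K_P$ in (b) and (c). Note that $\operatorname{tr}K_P=\langle P,\sum_aA_aA_a^\top\rangle$.

*Model (Lin).* Part (a) is (F1) for the $d^2\times n$ matrix of vectorized inputs. Part (b) is (F1) for the transpose of the $d\times nd$ matrix $[A_1\cdots A_n]$.

For (e), the quantity $(\sum_{i\le m}\sigma_i(\Lambda)^2)^{1/2}$ is the supremum of $\langle\Lambda,Z\rangle$ over matrices $Z$ of rank at most $m$ with $\|Z\|_F=1$. These matrices have Gaussian width at most $\sqrt m\,\mathbb E\|A_1\|_{op}\le2\sqrt{md}$. By Chevet's inequality, the expected supremum over both $Z$ and unit $\lambda$ is at most $\sqrt n+2\sqrt{md}$.

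For (c), von Neumann's trace inequality and (e) give
$$\langle\Lambda,P\Lambda\rangle\le\frac{\operatorname{tr}P}{k}\sum_{i\le k}\sigma_i(\Lambda)^2\le\frac{Cn\operatorname{tr}P}{k}\|\lambda\|^2 .$$
Hence any $s+1$ eigenvalues sum to at most $Csn\operatorname{tr}P/k\le C\theta^2nd\operatorname{tr}P$.

*Model (Quad).* Let $X=[x_1\cdots x_n]$, and let $X_I$ consist of the columns indexed by $I$. Gaussian tails, (F1) and union bounds give
$$\max_a\Big|\frac{\|x_a\|^2}{d}-1\Big|\le C\sqrt{\ell/d}\le C\delta,\qquad \Big\|\frac{XX^\top}{n}-I\Big\|_{op}\le C\sqrt{d/n}\le C\delta,$$
$$\max_{a\ne b}|\langle x_a,x_b\rangle|\le C\sqrt{d\ell},\qquad \max_{|I|=s+1}\|X_I\|_{op}^2\le C(d+s\ell)\le Cs\ell .$$
The first line proves (b), because $A_aA_a^\top=\|x_a\|^2x_ax_a^\top$.

For (c), we have $(K_P)_{ab}=\langle x_a,x_b\rangle\,x_a^\top Px_b$. Any $s+1$ diagonal entries sum to at most
$$2d\operatorname{tr}P\,\max_I\|X_I\|_{op}^2\le C\theta^4nd\operatorname{tr}P .$$
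Since $\|P\|_F\le\operatorname{tr}P/\sqrt k$, the off-diagonal part of $K_P$ has Frobenius norm at most
$$C\sqrt{d\ell}\,\|X^\top PX\|_F\le Cn\sqrt{d\ell/k}\,\operatorname{tr}P .$$
Its $s+1$ largest eigenvalues therefore sum to at most $Cn\sqrt{sd\ell/k}\operatorname{tr}P\le C\theta\,nd\operatorname{tr}P$. The sum of the $s+1$ largest eigenvalues is subadditive, so (c) follows.

For (a), let $\hat x_a=x_a/\|x_a\|$ and $q_a=(\hat x_a\hat x_a^\top-I/d)/\sqrt{1-1/d}$. These are unit vectors in the space of traceless symmetric matrices, whose dimension exceeds $n$. They satisfy the hypothesis of (F2), because $\mathbb E(\hat x^\top Z\hat x)^2=2\|Z\|_F^2/(d(d+2))$ on that space. Also $\mathbb E\max_{a\ne b}\langle\hat x_a,\hat x_b\rangle^4\le C\ell^2/d^2$. Thus (F2) gives $\|\Gamma-I\|_{op}\le C\sqrt{n\ell^3}/d\le C\delta$. Now (a) follows from
$$G=(1-1/d)\,\Delta\Gamma\Delta+zz^\top,\qquad \Delta=\operatorname{diag}(\|x_a\|^2),\qquad z=\Delta\mathbf 1/\sqrt d .$$

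*Part (d), both models.* Let $g_a$ be independent random signs, or independent standard Gaussians, independent of the inputs. Then
$$\mathbb E\Big\|\sum_ag_aA_a\Big\|_{op}\le C\sqrt{nd}. \tag{1}$$
To see this, condition on $g$. In (Lin), the sum is $\|g\|$ times a standard Gaussian matrix. In (Quad), Bernstein's inequality over a $1/4$-net of the sphere bounds the conditional expectation by $C(\sqrt d\|g\|+d\|g\|_\infty)+|\sum_ag_a|$. This gives (1), since $d\ell\le n$.

Let $Z$ range over all matrices in (Lin) and over symmetric matrices in (Quad). Put $|Z|^2=\mathbb E\langle A_1,Z\rangle^2$. This equals $\|Z\|_F^2$ in (Lin) and $2\|Z\|_F^2+(\operatorname{tr}Z)^2$ in (Quad), so $|Z|\ge\|Z\|_F$. Moment equivalence for Gaussian polynomials of degree at most two gives $\mathbb E|\langle A_1,Z\rangle|\ge c_0|Z|$, with $c_0>0$ absolute.

Let $\mathcal K=\{Z:|Z|=1,\ \|Z\|_*\le c_1\sqrt{n/d}\}$. If this set is nonempty, symmetrization, contraction and (1) give
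$$\mathbb E\sup_{Z\in\mathcal K}\Big|\frac1n\sum_a|\langle A_a,Z\rangle|-\mathbb E|\langle A_1,Z\rangle|\Big|\le\frac4n\,c_1\sqrt{n/d}\cdot C\sqrt{nd}\le Cc_1 .$$
Choose $c_1$ so small that the supremum is at most $c_0/2$ with the required probability. By homogeneity, every $Z$ then satisfies
$$|Z|\le C\max\Big\{\sqrt{d/n}\,\|Z\|_*,\ \frac1n\sum_a|\langle A_a,Z\rangle|\Big\}. \tag{2}$$

At a minimum, take $Z=\Theta-\Theta^*$, so that $\langle A_a,Z\rangle=e_a$. If $\nu=0$, we are done. Otherwise, (1) gives
$$\|e\|^2=\Big\langle Z,\sum_ae_aA_a\Big\rangle\le C\nu\sqrt{nd}\,\|Z\|_* .$$
With the required probability, $\|e\|\ge c\nu\sqrt n$, and hence $\|e\|\le C\sqrt d\,\|Z\|_*$. The second term in (2) is then at most $\|e\|/\sqrt n\le C\sqrt{d/n}\,\|Z\|_*$. ∎

## B Curvature, Sharpness and Error

Throughout, we work on the event of Lemma A.1.

### B.1 Proof of Proposition 3.2

We have $\sum_a\lambda_af(w,x_a)=\sum_ju_j^\top\Lambda v_j$. Hence $H_\lambda$ is a direct sum of $h$ copies of
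$$\begin{pmatrix}0&\Lambda\\ \Lambda^\top&0\end{pmatrix}.$$
In particular, $\|H_\lambda\|_F^2=2h\|\Lambda\|_F^2$, and so $S\preceq2hG$. We next show that projecting to $\ker J$ loses little.

In (Quad), the subspace $\ker U\cap\ker V^\top$ has dimension at least $h-2d$. An orthogonal change of basis in $\mathbb R^h$ is an isometry of parameter space that preserves $f$. After such a change, $h-2d$ of the pairs $(u_j,v_j)$ vanish. The corresponding coordinate directions lie in $\ker J$. Compressing $\Pi H_\lambda\Pi$ to these directions leaves $h-2d$ full blocks, so $S\succeq2(h-2d)G$.

In (Lin), the projection $I-\Pi$ has rank at most $n$. The eigenvalues of $H_\lambda^2$ are the numbers $\sigma_i(\Lambda)^2$, each repeated $2h$ times. With $m=\lceil n/(2h)\rceil$, it follows that
$$\|\Pi H_\lambda\Pi\|_F^2\ge\|H_\lambda\|_F^2-2\|H_\lambda(I-\Pi)\|_F^2\ge2h\Big(\|\Lambda\|_F^2-2\sum_{i\le m}\sigma_i(\Lambda)^2\Big).$$
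By Lemma A.1(e), the last sum is at most $C(n+nd/h)\|\lambda\|^2\le C\delta d^2\|\lambda\|^2$.

In both models, Lemma A.1(a) now gives
$$2hd^2(1-C\delta)I\preceq S\preceq2hd^2(1+C\delta)I+2h\,zz^\top .$$
In particular, $S\succ0$. By the Courant–Fischer theorem,
$$\rho_j=\max_{\dim E=j}\ \min_{\lambda\in E\setminus\{0\}}\frac{\lambda^\top K\lambda}{\lambda^\top S\lambda}.$$
The lower bound on $S$ bounds $\rho_j$ from above. For a lower bound when $j<n$, choose $E$ inside the intersection of $z^\perp$ with the span of the top $j+1$ eigenvectors of $K$. Together these give
$$(1-C\delta)\mu_{j+1}\le2hd^2\rho_j\le(1+C\delta)\mu_j, \tag{3}$$
where the lower bound for $j=n$ is trivial. If $z=0$, taking the top $j$ eigenvectors instead removes the shift. ∎

### B.2 Proof of Theorem 3.1

Fix a minimum and put $Z=\Theta-\Theta^*$, $P=UU^\top$ and $Q=V^\top V$. Since $J^\top\lambda=(\Lambda V^\top,U^\top\Lambda)$,
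$$K=K_P+K'_Q .$$
By Lemma A.1(d), the largest singular values of $Z$ carry little of its nuclear norm:
$$\sum_{i\le5k}\sigma_i(Z)\le\sqrt{5k}\,\|Z\|_F\le C\sqrt{kd/n}\;\mathrm{Err}\le C\delta\,\mathrm{Err}. \tag{4}$$

**Upper bound on the error.** Write $U=U_1+U_2$ and $V=V_1+V_2$, where $U_1,V_1$ are best rank-$k$ approximations. The matrix $UV-U_2V_2=U_1V+U_2V_1$ has rank at most $2k$. Thus $Z$ differs from $U_2V_2$, or from its symmetric part in (Quad), by a matrix of rank at most $4k+r\le5k$. Weyl's inequality and (4) give
$$(1-C\delta)\,\mathrm{Err}\le\sum_{i>5k}\sigma_i(Z)\le\|U_2V_2\|_*\le\tfrac12\big(\|U_2\|_F^2+\|V_2\|_F^2\big). \tag{5}$$

Let $p_1\ge\dots\ge p_d$ be the eigenvalues of $P$. Form $\bar P$ by replacing each $p_i$ with $\min(p_i,p_k)$. Then
$$0\preceq\bar P\preceq P,\qquad \|\bar P\|_{op}\le\operatorname{tr}\bar P/k,\qquad \operatorname{tr}\bar P\ge\sum_{i>k}p_i=\|U_2\|_F^2 .$$
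Form $\bar Q$ in the same way, so that $K\succeq K_{\bar P}+K'_{\bar Q}$. Lemma A.1(b) bounds the trace of the right side from below, and Lemma A.1(c) bounds the sum of its $s+1$ largest eigenvalues from above. By monotonicity of eigenvalues,
$$\sum_{j>s+1}\mu_j\ge(1-C\delta)\,nd\,(\operatorname{tr}\bar P+\operatorname{tr}\bar Q)\ge(1-C\delta)\,nd\,\big(\|U_2\|_F^2+\|V_2\|_F^2\big). \tag{6}$$
Combining (3), (5) and (6),
$$hd\,R_s\ge\frac{1-C\delta}{2nd}\sum_{j>s+1}\mu_j\ge(1-C\delta)\,\mathrm{Err}.$$

**Lower bound on the error.** Suppose that $w$ is balanced. Then $P^2=\Theta\Theta^\top$ and $Q^2=\Theta^\top\Theta$, so both $P$ and $Q$ have eigenvalues $\sigma_i(\Theta)$. Split $P=P_1+P_2$ and $Q=Q_1+Q_2$ spectrally, with the top $r$ eigenvalues in $P_1$ and $Q_1$.

The matrix $K_{P_1}+K'_{Q_1}$ has rank at most $2rd\le s$. By Weyl's inequality and Lemma A.1(b),
$$\sum_{j>s}\mu_j\le\operatorname{tr}(K_{P_2}+K'_{Q_2})\le(1+C\delta)\,2nd\sum_{i>r}\sigma_i(\Theta)\le(1+C\delta)\,2nd\,\mathrm{Err}.$$
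The last step uses $\sigma_{i+r}(\Theta)\le\sigma_i(Z)$. Now (3) gives $hd\,R_s\le(1+C\delta)\,\mathrm{Err}$.

The bounds on Risk follow from Lemma A.1(d) and $\|Z\|_*\le\sqrt d\,\|Z\|_F$. Choosing $C_\eta$ large completes the proof. ∎

### B.3 Proof of Corollary 3.3

All parameters that compute the same function as $w$ are minima with the same error, and one of them is balanced. Theorem 3.1 therefore gives the first claim.

If $\mathrm{Err}>0$, then $U_2\ne0$ by (5). Applying (3) and (6) to $(tU,V/t)$ shows that $R_s\to\infty$ as $t\to\infty$.

Finally, suppose that $w$ minimizes $R_s$. Let $w'$ be a balanced parameter for the function computed by any other minimum. Then
$$\mathrm{Err}(w)\le(1+\varepsilon)\,hd\,R_s(w)\le(1+\varepsilon)\,hd\,R_s(w')\le\tfrac{1+\varepsilon}{1-\varepsilon}\,\mathrm{Err}(w').\qquad∎$$

## C Curves Generated by Symmetries

### C.1 Proof of Theorem 4.1

Constants in this proof are absolute. Scaling $(U,V)$ by a positive number leaves $N\kappa_M$ and $\chi$ unchanged, so assume $N=1$.

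For small $t$, the map $\sigma^{-1}$ acts on each entry of $e^{tM}\sigma(VX)$ with a constant slope. Hence row $i$ of the second component of $\gamma_M(t)$ is row $i$ of $e^{tM}B_i$. Define the linear map
$$T(M)=\big(UM,\ (\text{row }i\text{ of }MB_i)_{i\le h}\big).$$
At $t=0$ we have $\gamma''=T(M^2)$, while $\gamma'$ is $T(M)$ with its first component negated. The quadratic form $\|T(M)\|^2$ has trace $h$ and operator norm at most $\chi$. Put
$$\xi_1=\|\gamma'\|^2/h,\qquad \xi_2=\|\gamma''\|/h,\qquad \xi_3=\langle\gamma',\gamma''\rangle/h^{3/2}.$$
The formula for the curvature of a curve gives $\kappa_M=(\xi_1\xi_2^2-\xi_3^2)^{1/2}/\xi_1^{3/2}$. Therefore
$$|\kappa_M-1|\le\frac{|\xi_1-1|+|\xi_2-1|}{\xi_1}+\frac{|\xi_3|}{\xi_1^{3/2}}. \tag{7}$$

**The variable $\xi_1$.** It is a weighted sum of independent squared standard Gaussians. The weights sum to one, and each is at most $\chi/h\le1/20$. Thus $\mathbb E(\xi_1-1)^2\le2\chi/h$. Concavity of the logarithm gives $\mathbb Ee^{-t\xi_1}\le(1+t/10)^{-10}$ for $t\ge0$. Hence
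$$\mathbb E\xi_1^{-3}=\tfrac12\int_0^\infty t^2\,\mathbb Ee^{-t\xi_1}\,dt\le C.$$

**The variable $\xi_2$.** By Wick's formula,
$$\mathbb E\,(M^2)_{ij}(M^2)_{i'j'}=h\,\mathbf 1_{i=i'}\mathbf 1_{j=j'}+2\,\mathbf 1_{i=j}\mathbf 1_{i'=j'} .$$
So $\mathbb E\|\gamma''\|^2=h^2+2\|T(I)\|^2$, which gives $1\le\mathbb E\xi_2^2\le1+2\chi/h$. The gradient of $\xi_2$ in $M$ has norm at most $2\sqrt\chi\,\|M\|_{op}/h$, and $\mathbb E\|M\|_{op}^4\le Ch^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}\xi_2\le C\chi/h$. Since $\xi_2\ge0$, these bounds imply $\mathbb E(\xi_2-1)^2\le C\chi/h$.

**The variable $\xi_3$.** It is odd in $M$, so it has mean zero. Its gradient has norm at most
$$h^{-3/2}\sqrt\chi\,\big(\|\gamma''\|+2\|M\|_{op}\|\gamma'\|\big).$$
The Poincaré inequality and the moment bounds above give $\mathbb E\xi_3^2\le C\chi/h$.

Taking expectations in (7) and applying the Cauchy–Schwarz inequality proves the theorem. ∎

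### C.2 Proof of Corollary 4.2

Since $h\ge n/d\ge\theta^{-4}$, Theorem 4.1 with $\alpha=1$ gives $\psi\|w\|=1\pm C\delta$. By Lemma A.1(b),
$$\operatorname{tr}\nabla^2\mathcal L=\operatorname{tr}(K_P+K'_Q)=(1\pm C\delta)\,nd\,\|w\|^2 .$$
This proves the first claim.

Mirsky's inequality states that $\|\Theta^*+Z\|_*\ge\sum_i|\sigma_i(\Theta^*)-\sigma_i(Z)|$. Together with the triangle inequality and (4), it yields
$$\|\Theta^*\|_*+\mathrm{Err}\ \ge\ \|\Theta\|_*\ \ge\ \|\Theta^*\|_*+\mathrm{Err}-2\sum_{i\le r}\sigma_i(Z)\ \ge\ \|\Theta^*\|_*+(1-C\delta)\,\mathrm{Err}.$$
The remaining claims follow because $\|w\|^2\ge2\|\Theta\|_*$, with equality at balanced parameters. ∎
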